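# Minimax-Rate Adaptive Nonparametric Regression with an Arbitrary Unknown Error Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a random design, correlation of the errors can make regression polynomially easier than it is under independence. We construct an estimator that realizes this gain without a model for the covariance. It needs only bounded error variances, and it adapts to the function class and to a design density bounded above and below. Its risk bound contains the main theorem of Yang and Yang and improves the exponent when the covariance has enough small eigenvalues. For Hölder classes and every stationary Gaussian covariance, the centered regression function is estimated at the known-covariance minimax rate, up to a factor of order $(\log\log n)^2$ in sample size. This factor disappears whenever the minimax risk satisfies a doubling condition. We also prove that no estimator is minimax-rate adaptive over all stationary covariances.

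**Keywords** nonparametric regression, adaptive estimation, dependent errors, Hankel matrix, rate of convergence

**MSC(2010)** 62G08, 62C20

## 1 Introduction

The effect of long-range dependence on random design regression was identified by Efromovich [3] and Yang [16]. Under their conditions, the minimax risk is the larger of the rate for independent errors and the variance of the average error. Kulik and Raimondo [8] and Kulik and Lorek [7] studied the shape of the regression function, that is, the function minus its mean, whose estimation is unaffected by long memory.

Yang and Yang [15] obtained adaptation over general function classes. They assume Gaussian errors, a known design, and a covariance that belongs to one of a given list of families. Each family must have finite covering entropy and eigenvalues bounded away from zero. Their main theorem bounds the risk by a multiple of
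$$\frac{\log n}{n}+\varsigma_{n,j}+\max\Big(\frac{\mathbf 1^\top\Omega_n\mathbf 1}{n^2},\ \epsilon_n^2\Big).\tag{1.1}$$
Here $\Omega_n$ is the error covariance, $\epsilon_n^2$ is the entropy rate of the function class, and $\varsigma_{n,j}$ is a charge for the entropy of the covariance family.

These bounds are never smaller than the rate for independent errors. Xiao, Linton, Carroll and Mammen [14] and Su and Ullah [13] do benefit from unknown correlation, through estimated prewhitening under weak dependence, but their gain is in the asymptotic variance. We know of no published estimator that adapts to a faster nonparametric rate caused by an unknown error spectrum.

Our method uses the regularized log-determinant of a Hankel matrix of residuals, which Fazel, Hindi and Boyd [4] proposed as a surrogate for rank. We bound its Laplacian from below. For unstructured matrices, such calculations are familiar from singular value shrinkage; see Matsuda and Komaki [10]. The use of shift invariance in place of a model also appears in the work of Nemirovski, Juditsky and Ostrovskii on signals obeying an unknown recurrence; see [11]. Our selection step follows the tournaments of Birgé [1] and Lugosi and Mendelson [9].

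### 1.1 Notations and setup

We observe
$$Y_i=u(X_i)+\varepsilon_i,\qquad 1\le i\le n.$$
The $X_i$ are i.i.d. with law $P$ and independent of the errors. The errors have mean zero and covariance matrix $\Omega$, with leading $n\times n$ block $\Omega_n$. Their variances are at most an unknown $\bar\sigma^2$.

We assume $c_0^{-1}\le dP/d\nu\le c_0$ for a known probability measure $\nu$ and a known $c_0$. The known design of [15] is the case $c_0=1$. Let $\|f\|$ be the $L_2(P)$ norm, $\|f\|_0$ the standard deviation under $\nu$, and $\operatorname{osc}f=\sup f-\inf f$. The quantities $\|f\|_0^2$ and $\operatorname{Var}_Pf$ agree within a factor $c_0$. All function classes are totally bounded in $L_2$ and bounded in supremum norm by a known $L$.

Define the full risk and the shape risk by
$$\operatorname{Risk}(\hat u;\mathcal U)=\sup_{u\in\mathcal U}E\|\hat u-u\|^2,\qquad \operatorname{Risk}^\circ(\hat u;\mathcal U)=\sup_{u\in\mathcal U}E\operatorname{Var}_P(\hat u-u).$$
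Their infima for Gaussian errors with **known** $\Omega$ and $P$ are $R(\mathcal U;\Omega;n)$ and $R^\circ(\mathcal U;\Omega;n)$. We write $\lesssim$ for inequality up to a constant, $\preceq$ for the semidefinite order, and $|\cdot|$ for Euclidean and Frobenius norms.

### 1.2 Example

Let $u$ be Lipschitz on $[0,1]$ and let $\varepsilon_i=Z_i-Z_{i-1}$, with $Z_i$ independent standard normal variables. The eigenvalue condition of [15] fails, and (1.1) is in any case at least of order $n^{-2/3}$. The minimax rate is $n^{-1}$. Our estimator attains it without being told the smoothness or anything about the covariance. Section 5 gives the details.

### 1.3 Question of interest

The question in [15] is whether one estimator can stay within a constant factor of $R(\mathcal U;\Omega;n)$ for every listed class and covariance. We ask what happens when *all* stationary covariances are allowed.

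Section 2 introduces the quantities that determine the rates. Section 3 contains the main results, and Section 4 treats a continuum of smoothness classes. Examples and discussion follow in Sections 5 and 6, and proofs in Section 7.

## 2 Some preliminaries

### 2.1 Metric entropy and linear approximation

Let $\epsilon_n=\epsilon_n(\mathcal U)$ be such that $\mathcal U$ contains an $\epsilon_n$-net for $\|\cdot\|_0$ of log-cardinality at most $n\epsilon_n^2$. A constant multiple of the radius in (1.1) qualifies. The classes in [15] are rich in the sense of [17]. Their entropy therefore grows at least polynomially, and $\epsilon_n^2\gtrsim n^{-1+c}$ for some $c>0$.

**Definition 1.** A class $\mathcal U$ is *approximable of order* $a>0$ if there is a constant $\kappa$ with the following property. For each $M\ge1$ we are given a vector $\phi^M$ of at most $M$ functions, centered and orthonormal under $\nu$, such that
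$$\sup_x|\phi^M(x)|^2\le\kappa M,\qquad \sup_{u\in\mathcal U}\inf_\beta\|u-\beta^\top\phi^M\|_0\le\kappa M^{-a}.$$

### 2.2 An effective noise level

For a positive definite matrix $S$, the Cauchy–Schwarz inequality gives
$$h(S):=\frac1{\operatorname{tr}S^{-1}}=\min\{\operatorname{tr}(WSW^\top):\operatorname{tr}W=1\}.\tag{2.1}$$
Thus $h$ is increasing, concave and homogeneous of degree one. Let $\mathcal K_k$ be the convex hull of the covariance matrices of $k$ consecutive errors, and set
$$v_k(s)=\sup_{C\in\mathcal K_k}h(C+s^2I).$$
For stationary errors, $v_k(s)=1/\operatorname{tr}(\Omega_k+s^2I)^{-1}$.

By (2.1), $v_k(s)$ is nonincreasing in $k$, the ratio $v_k(s)/s^2$ is nonincreasing in $s$, and $s^2/k\le v_k(s)\le(\bar\sigma^2+s^2)/k$. Hence
$$v_k(\delta_k)=\delta_k^{2+1/a}$$
has a unique positive solution $\delta_k=\delta_k(a)$. It is nonincreasing in $k$, and
$$k^{-a}\le\delta_k\lesssim k^{-a/(2a+1)},\qquad v_k(s)\le s^2\delta_k^{1/a}\quad(s\ge\delta_k).\tag{2.2}$$

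### 2.3 The list of function classes

Put
$$\ell=\lceil\log\log n\rceil,\quad \Lambda=n^{1/\ell},\quad B=n/\Lambda^2,\quad k_j=\Big\lfloor\frac n{200\min(j,\ell)^2}\Big\rfloor\quad(j\ge1).$$
Let $\mathcal L$ be a list of at most $n$ classes, possibly depending on $n$. Assign numbers $p_{\mathcal U}\in[n^{-\ell},4L/\sqrt B]$ to its members so that, for all $\mathcal U,\tilde{\mathcal U}\in\mathcal L$,
$$\operatorname{osc}(f-\tilde f)\le\sqrt B\,\big(\|f-\tilde f\|_0+p_{\mathcal U}+p_{\tilde{\mathcal U}}\big)\qquad(f\in\mathcal U,\ \tilde f\in\tilde{\mathcal U}).\tag{2.3}$$
This does not restrict the list, since $p_{\mathcal U}=4L/\sqrt B$ always works. For Hölder classes we can take $p_{\mathcal U}\le n^{-a}$; see Section 4.

## 3 Adaptation with respect to function classes and unrestricted dependence

**THEOREM 1.** *Fix a probability vector $w\in\mathbb R^n$. There is an estimator $\hat u_n$, using no knowledge of the error law, such that the following hold for $n\ge n_0$ and every $\mathcal U\in\mathcal L$.*

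*(i) We have $\operatorname{Risk}^\circ(\hat u_n;\mathcal U)\lesssim\epsilon_n^2+n^{-1+3/\ell}$.*

*(ii) Suppose $\mathcal U$ is approximable of order $a$. Put $\vartheta=2a/(2a+1)$ and $\gamma_j=\max(\delta_{k_j},p_{\mathcal U})$. Then*
$$\operatorname{Risk}^\circ(\hat u_n;\mathcal U)\lesssim\bar\gamma^2+n^{-1/(2a+2)}\gamma_\ell^2,\qquad \bar\gamma=\prod_{j\ge1}\gamma_j^{(1-\vartheta)\vartheta^{j-1}}.\tag{3.1}$$

*(iii) Both bounds hold for $\operatorname{Risk}(\hat u_n;\mathcal U)$ after adding $w^\top\Omega_nw$.*

*The constants and $n_0$ depend only on $L,c_0,\bar\sigma$ and, for (3.1), on $\kappa$ and $a$, locally uniformly in $a$.*

**REMARK.** Take the first $n$ members of a countable list of rich classes and $w=\mathbf 1/n$. Parts (i) and (iii) give the bound $\epsilon_n^2+\mathbf 1^\top\Omega_n\mathbf 1/n^2$. This is (1.1) without $\varsigma_{n,j}$, and it needs no normality, covariance list or eigenvalue condition.

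**REMARK.** The entropy estimate behind (i) uses standard tools; see [6] for a related use of independence between errors and design. The main contribution is (ii). The next theorem measures its sharpness.

**Assumption 1.** There is $c_1\in(0,1]$ such that, for every $M$, some functions $\chi_1,\dots,\chi_M$, centered and orthonormal under $P$, satisfy $\sum_j\theta_j\chi_j\in\mathcal U$ whenever $\max_j|\theta_j|\le c_1M^{-a-1/2}$.

**THEOREM 2.** *Let $\mathcal U$ be approximable of order $a$, satisfy Assumption 1, and belong to $\mathcal L$ with $p_{\mathcal U}\le n^{-a}$ for all large $n$. Let $\Omega$ be any stationary covariance.*

*(a) With a constant depending on $\Omega$ only through $\bar\sigma$,*
$$\operatorname{Risk}^\circ(\hat u_n;\mathcal U)\lesssim R^\circ\big(\mathcal U;\Omega;\lfloor n/(200\ell^2)\rfloor\big).$$

*(b) If $\sup_nR^\circ(\mathcal U;\Omega;n)/R^\circ(\mathcal U;\Omega;2n)<\infty$, then*
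$$\operatorname{Risk}^\circ(\hat u_n;\mathcal U)\lesssim R^\circ(\mathcal U;\Omega;n).$$
*The same implication holds for $R$ and $\operatorname{Risk}$ when $w^\top\Omega_nw\lesssim R(\mathcal U;\Omega;n)$.*

*(c) For $K\ge2$, let $\mathcal N_K$ be the set of $n$ at which $\operatorname{Risk}^\circ(\hat u_n;\mathcal U)>KR^\circ(\mathcal U;\Omega;n)$. With no further condition on $\Omega$,*
$$\limsup_{m\to\infty}\frac1{\log m}\sum_{n\in\mathcal N_K,\ n\le m}\frac1n\lesssim\frac1{\log K}.$$

The condition in (b) holds whenever the minimax rate is a power of $n$ times a power of $\log n$. It cannot simply be deleted.

**THEOREM 3.** *Let $P$ be uniform on $[0,1]$, and let $\mathcal U$ consist of the mean-zero functions in the unit Hölder ball of order 2. For every sequence of estimators $\tilde u_n$, there are stationary Gaussian errors of variance at most one such that*
$$\limsup_{n\to\infty}\frac{\operatorname{Risk}^\circ(\tilde u_n;\mathcal U)}{R(\mathcal U;\Omega;n)}=\infty.$$

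## 4 Adaptation over an uncountable collection of function classes

Let $\nu$ be Lebesgue measure on $[0,1]^d$. For $1\le q\le d$, let $\mathcal U(\alpha,q)$ consist of the sums $\sum_{|S|=q}f_S(x_S)$ in which each $f_S$ has Hölder norm of order $\alpha$ at most one. The case $q=1$ is the additive model, and $q=d$ gives the full Hölder ball.

**THEOREM 4.** *Fix $\bar\alpha<\infty$. One estimator satisfies (3.1), with $a=\alpha/q$ and $\gamma_j=\delta_{k_j}(a)$, simultaneously for all $\mathcal U(\alpha,q)$ with $0<\alpha\le\bar\alpha$ and $1\le q\le d$. Theorem 1(iii) and all conclusions of Theorem 2 hold for these classes. The estimator can also be made to satisfy Theorem 1(i) on any given countable collection of further classes.*

## 5 An example application

Suppose the spectral density $S$ satisfies $S(\lambda)\asymp\big||\lambda|-\lambda_0\big|^{2\beta}$ on $[-\pi,\pi]$, where $\lambda_0\in[0,\pi]$ and $\beta>1/2$ are unknown. Then
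$$\operatorname{tr}(\Omega_k+s^2I)^{-1}\asymp ks^{1/\beta-2}\qquad(k^{-\beta}\le s\le1).$$

For the upper bound, the inverse of a compression of a positive operator is dominated by the compression of its inverse. The trace is therefore at most a multiple of $k\int(S+s^2)^{-1}$. For the lower bound, modulate a smooth taper of length about $s^{-1/\beta}$ to frequency $\lambda_0$. Its disjoint translates give $\gtrsim ks^{1/\beta}$ orthonormal vectors $x$ with $x^*\Omega_kx\lesssim s^2$. Each contributes $\gtrsim s^{-2}$ to the trace.

It follows that $\delta_k\asymp k^{-a\beta/(a+\beta)}$. By Theorem 4 and Lemma 3 below, the estimator attains on $\mathcal U(\alpha,q)$ the minimax shape rate
$$n^{-2\alpha/(q+\alpha/\beta)}.$$
This is polynomially faster than the entropy rate $n^{-2\alpha/(q+2\alpha)}$. If $\lambda_0=0$ and $w$ is obtained from a fixed compactly supported smooth taper, then $w^\top\Omega_nw\lesssim n^{-2\beta-1}$, so the full risk has the same rate. Section 1.2 is the case $\alpha=q=\beta=1$.

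If the errors are a stationary Gaussian sum of finitely many sinusoids, then $\Omega_k$ has bounded rank and $\delta_k\asymp k^{-a}$. The same estimator then attains the shape rate $n^{-2\alpha/q}$.

## 6 Conclusion and discussion

No list of covariance families is needed for the rate in [15], and an estimator without such a list can also attain the faster rates allowed by a degenerate spectrum. Theorems 2 and 3 show that, for stationary errors, exact rate adaptation for the shape holds under a doubling condition but not universally.

We have not determined whether the factor $\ell^2$ in Theorem 2(a) can be replaced by a constant. The faster rates are proved only for linearly approximable classes, and the weights used for the mean are fixed in advance. As in [15], the construction is theoretical, and $n_0$ is very large.

## 7 Proofs of the results

### 7.1 Proof of Theorem 1

We build a finite set of candidates, select one by pairwise tests, and then restore the mean. Throughout, $n$ is large; in particular $B\le k_\ell$ and $p_{\mathcal U}\le L$.

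#### 7.1.1 Forming the basic statistic

A *$k$-window* is a run of $2N$ consecutive observations, where $N=7k-1$. Number them from $1$ to $2N$. For a scalar or vector function $f$, write
$$f_t=\{f(X_{N+t})-f(X_t)\}/\sqrt2,\qquad1\le t\le N.$$
Define $y_t$ and $e_t$ in the same way from the responses and the errors, so that $y_t=u_t+e_t$. Given $\varepsilon$, the $f_t$ are i.i.d. and centered. For scalar functions, $Ef_t\tilde f_t=\operatorname{Cov}_P(f,\tilde f)$ and $|f_t|\le\operatorname{osc}f$.

For $r\in\mathbb R^N$, let $H(r)$ be the $k\times6k$ matrix with entries $r_{i+j-1}$. Put $\hat C=H(e)H(e)^\top/(6k)$. Since $(x-y)(x-y)^\top/2\preceq xx^\top+yy^\top$,
$$E\hat C\preceq2C\quad\text{for some }C\in\mathcal K_k.\tag{7.1}$$
For a scale $s>0$, define
$$\Phi(r)=\tfrac12\log\det\big(H(r)H(r)^\top+ks^2I\big),\qquad T(f,\phi,s)=\frac{\sum_t\partial_t\Phi(r)\,\phi_t}{\Delta\Phi(r)}\bigg|_{r=(y_t-f_t)_t},$$
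where $\Delta$ is the Laplacian. The denominator is positive by Lemma 1.

Suppose that $g=u-f$ satisfies $\operatorname{Var}_Pg\le s^2$ and $\operatorname{osc}g\le s\sqrt k$. Lemma 2 gives
$$E\big[|T-\operatorname{Cov}_P(g,\phi)|^2\mid\varepsilon\big]\lesssim E|\phi_t|^2\,h(\hat C+s^2I)+\frac{s^2}k\sup|\phi_t|^2.\tag{7.2}$$
This remains valid conditionally when $f,\phi,s$ depend on $\varepsilon$ and on covariates outside the window.

Let $J=\ell^2$. In each half of the sample, place disjointly one $k_j$-window for each $j\le J$ and $2J+1$ further $k_\ell$-windows for testing. Their total length is at most $14(\pi^2/6+4)n/200<0.4n$. The next three steps are carried out in each half separately. Fix $u\in\mathcal U$ and write $p=p_{\mathcal U}$.

#### 7.1.2 Constructing candidates from a cover set

Use window 1, where $N\asymp n$. Let $\mathsf H_\lambda(x)$ be the Huber loss, equal to $x^2/2$ for $|x|\le\lambda$ and to $\lambda|x|-\lambda^2/2$ otherwise. For each class and each $\lambda=4L2^i$ with $1\le2^i\le n$, take as a candidate a minimizer $f_\lambda$ of $\sum_t\mathsf H_\lambda(y_t-f_t)$ over the $\epsilon_n$-net.

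Condition on $\varepsilon$, and let $\lambda$ be the least number $4L2^i$ that is at least $4L+(2N^{-1}\sum e_t^2)^{1/2}$. Then $E\lambda^2\lesssim1$. For a net point $f$, put
$$g=u-f,\qquad V_f=\operatorname{Var}_Pg,\qquad Z_t(f)=\mathsf H_\lambda(e_t+g_t)-\mathsf H_\lambda(e_t).$$
Conditionally, $0\le EZ_t(f)\le V_f/2$. The upper bound is attained whenever $|e_t|\le\lambda-4L$, which holds for at least half of the indices. Also $|Z_t(f)|\le\lambda|g_t|\le\lambda^2$. With $\eta=1/(8\lambda^2)$, the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
$$E\Big[\exp\Big\{\eta\Big(NV_f/8-\sum_tZ_t(f)\Big)\Big\}\,\Big|\,\varepsilon\Big]\le1.$$
Sum over the net, apply Jensen's inequality, and compare $f_\lambda$ with the net point nearest to $u$. This yields
$$E[V_{f_\lambda}\mid\varepsilon]\le4c_0\epsilon_n^2+64\lambda^2n\epsilon_n^2/N.$$
If $\lambda$ lies beyond the grid, every member of $\mathcal U$ has squared error at most $4L^2\le\lambda^2/n^2$. So the best of these candidates has expected squared error $\lesssim\epsilon_n^2+n^{-2}$.

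#### 7.1.3 Refining the candidates

For each approximable class, let $\mathcal F_{J+1}$ consist of one fixed member. For $j=J,\dots,1$, form $\mathcal F_j$ from window $j$ as follows. Take every $f\in\mathcal F_{j+1}$, every dyadic $M\le n$, and every $s=2^ip\le8c_0L$ with $i\ge0$. Put $\phi=\phi^M$ and $\hat\Sigma=N^{-1}\sum_t\phi_t\phi_t^\top$. Obtain $\tilde\Sigma$ from $\hat\Sigma$ by raising all eigenvalues below $1/(2c_0)$ to that value. Include in $\mathcal F_j$ the point of a fixed finite $p$-net of the class that is nearest in $\|\cdot\|_0$ to
$$f+\phi^\top\tilde\Sigma^{-1}T(f,\phi,s).$$
The members of $\mathcal F_1$ join the candidates. There are at most $(C\ell\log^2n)^{\ell^2}=n^{o(1)}$ of them.

Let $x_j=\min_{f\in\mathcal F_j}\|u-f\|_0$. Condition on $\varepsilon$ and on windows $j+1,\dots,J$. Take the best $f\in\mathcal F_{j+1}$, and a grid value $s$ between $c_0(x_{j+1}+2p)$ and twice that number. By (2.3), the bound (7.2) applies. Let $\beta=\operatorname{Cov}_\nu(u-f,\phi)$ and $\Sigma=\operatorname{Cov}_P(\phi)$. Since $u,f\in\mathcal U$,
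$$|\beta|\le s,\qquad \|u-f-\beta^\top\phi\|_0\le2\kappa M^{-a},\qquad|\operatorname{Cov}_P(u-f,\phi)-\Sigma\beta|\lesssim M^{-a}.$$

Next we control $\tilde\Sigma$. For a fixed vector $b$, independence gives $E|(\hat\Sigma-\Sigma)b|^2\lesssim|b|^2M/k_j$. Let $Q$ project onto the modified eigenspaces, and put $K=\sup_{|b|\le1}(E|Qb|^2)^{1/2}$. We have $\|\Sigma^{-1}\|_{\rm op}\le c_0$ and
$$|Qb|\le|(\Sigma-\hat\Sigma)\Sigma^{-1}b|+|Q\Sigma^{-1}b|/(2c_0).$$
Hence $K\le C\sqrt{M/k_j}+K/2$. Since $|(\tilde\Sigma-\hat\Sigma)\beta|\le|Q\beta|$, it follows that $E|(\tilde\Sigma-\Sigma)\beta|^2\lesssim s^2M/k_j$.

Combine these bounds with (7.2), $\|\tilde\Sigma^{-1}\|_{\rm op}\le2c_0$ and $s^2/k_j\le h(\hat C+s^2I)$. Passing to the net at most doubles the error and adds $p$. Thus, for each deterministic $M$,
$$Ex_j^2\lesssim M^{-2a}+p^2+M\,Eh(\hat C+s^2I).$$

Put $\xi_j=\max\{(Ex_j^2)^{1/2},\gamma_j\}$. Then $\xi_{j+1}\ge\gamma_j$ and $Es^2\lesssim\xi_{j+1}^2$. Jensen's inequality applies to the random matrix $\hat C+s^2I$, whatever the dependence between its two terms. With (7.1) and (2.2), it gives
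$$Eh(\hat C+s^2I)\lesssim v_{k_j}(\xi_{j+1})\le\xi_{j+1}^2\gamma_j^{1/a}.$$
Choose $M\asymp(\xi_{j+1}^2\gamma_j^{1/a})^{-1/(2a+1)}$. This is allowed because that quantity lies between a positive constant and $\gamma_j^{-1/a}\le n$. We obtain
$$\xi_j\le C\xi_{j+1}^{\vartheta}\gamma_j^{1-\vartheta}.$$
Since $\xi_{J+1}/\gamma_\ell\lesssim n^a$ and $\vartheta^J\log n$ is bounded, iteration gives
$$\xi_1\le C^{1/(1-\vartheta)}\,\bar\gamma\,(\xi_{J+1}/\gamma_\ell)^{\vartheta^J}\lesssim\bar\gamma.\tag{7.3}$$

#### 7.1.4 Selecting a candidate

There are at most $n^2$ candidates. Label each candidate $f$ with the number $p(f)$ of the class that produced it. Call $f$ and $\tilde f$ *comparable* if $D=\|f-\tilde f\|_0\ge p(f)+p(\tilde f)$. In that case, say that $\tilde f$ *defeats* $f$ if
$$T\big((f+\tilde f)/2,\ (\tilde f-f)/D,\ 4c_0D\big)>0$$
in a majority of the test windows. Two candidates cannot defeat each other. With $\max\emptyset=0$, let $\hat f$ minimize
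$$\operatorname{crit}(f)=p(f)+\max\{\|f-\tilde f\|_0:\tilde f\text{ defeats }f\}.$$

Let $f^*$ be the best candidate produced by $\mathcal U$, and put $x=\|u-f^*\|_0$ and $k=k_\ell$. Take any $\sigma>0$ with $v_k(\sigma)\le\sigma^2/\Lambda^2$. For test window $i$, let $W_i$ attain the minimum in (2.1) for $E\hat C_i+\sigma^2I$. By (7.1),
$$|W_i|^2\le2/\Lambda^2,\qquad E\operatorname{tr}(W_i\hat C_iW_i^\top)\le2v_k(\sigma).$$
Define $z\ge0$ by
$$z^2=(4c_0^2x)^2+\Lambda^2\sum_i\operatorname{tr}(W_i\hat C_iW_i^\top).$$

Condition on $\varepsilon$ and on the windows that produced the candidates. Suppose $f$ is comparable with $f^*$, at distance $D\ge z$. Put $g=u-(f+f^*)/2$, $\phi=(f^*-f)/D$ and $s=4c_0D$. By (2.3),
$$\operatorname{osc}\phi\le2\sqrt B,\qquad\operatorname{osc}g\le\sqrt B(x+2p+D)\le s\sqrt k.$$
Moreover $\operatorname{Var}_Pg\le s^2$, $\operatorname{Var}_P\phi\le c_0$, and
$$\operatorname{Cov}_P(g,\phi)\ge D/(2c_0)-c_0x\ge D/(4c_0).$$
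Using $W_i$ in (2.1) gives $h(\hat C_i+s^2I)\lesssim D^2/\Lambda^2$. By (7.2) and Chebyshev's inequality, a window gives $T\le0$ with probability at most $C(\Lambda^{-2}+B/k)\le1/(4\Lambda)$.

The windows are conditionally independent. So $f^*$ fails to defeat $f$ with probability at most $2^{2J+1}(4\Lambda)^{-J-1}\le n^{-\ell}$. Outside an event of probability $n^{2-\ell}$, it defeats every such $f$.

In that case $\operatorname{crit}(\hat f)\le\operatorname{crit}(f^*)\le p+z$, and in particular $p(\hat f)\le p+z$. If $\|\hat f-f^*\|_0>2p+z$, the two would be comparable and $f^*$ would defeat $\hat f$, contradicting the bound on $\operatorname{crit}(\hat f)$. Therefore
$$E\|\hat f-u\|_0^2\lesssim Ex^2+p^2+J\Lambda^2v_k(\sigma)+n^{2-\ell}.\tag{7.4}$$

Taking $\sigma=1$ and using Section 7.1.2 gives the bound in (i) for $\hat f$. For (ii), take $\sigma=\delta_k$. By (2.2), $v_k(\sigma)/\sigma^2\lesssim k^{-1/(2a+1)}$, while $J\Lambda^2=n^{o(1)}$. So this choice is admissible, and (7.3) and (7.4) give (3.1) for $\hat f$.

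#### 7.1.5 Restoring the mean

Let $I_1,I_2$ be the two halves, with total weights $\bar w_1,\bar w_2$ and selected functions $\hat f_1,\hat f_2$. Define
$$\hat u_n=\bar w_1\hat f_2+\bar w_2\hat f_1+\sum_{i\in I_1}w_i\{Y_i-\hat f_2(X_i)\}+\sum_{i\in I_2}w_i\{Y_i-\hat f_1(X_i)\}.$$
Convexity gives (i) and (ii). The mean $\int(\hat u_n-u)\,dP$ is the sum of $w^\top\varepsilon$, the term
$$\sum_{i\in I_1}w_i\Big\{(u-\hat f_2)(X_i)-\int(u-\hat f_2)\,dP\Big\},$$
and its counterpart for $I_2$. Conditioning on $\varepsilon$ and $I_2$ shows that the displayed term has second moment at most $E\operatorname{Var}_P(u-\hat f_2)$. The counterpart is bounded in the same way, which proves (iii). ∎

### 7.2 Proof of Theorem 2

Here $\gamma_j=\delta_{k_j}$. Lemma 3 gives $\delta_k^2\lesssim R^\circ(k)\le R(k)$, where we suppress $\mathcal U$ and $\Omega$. Part (a) follows from $\bar\gamma\le\gamma_\ell$.

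Under the condition in (b), monotonicity and $n/k_j\le400j^2$ give $R^\circ(k_j)\lesssim j^cR^\circ(n)$ for some $c$. Insert this in (3.1), and use $\sum_j\vartheta^j\log j<\infty$ and $\ell^cn^{-1/(2a+2)}\to0$. The argument for $R$ is the same, using Theorem 1(iii).

For (c), put $F(k)=-\log\delta_k$. This function is nondecreasing, and $F(k)-F(1)\lesssim\log(2k)$. Group $n$ into dyadic blocks. Since $k_j(n)$ lies at most $C\log(2j)$ blocks below $n$, telescoping gives
$$\sum_{n_0\le n\le m}\frac{F(n)-F(k_j(n))}n\lesssim\log(2j)\log m.\tag{7.5}$$
With $k_\ell(n)$ in place of $k_j(n)$, the bound is $C\log(2\ell(m))\log m$.

Consider the $n\le m$ for which $\delta_{k_\ell}^2>n^{1/(2a+2)}\delta_n^2$. Apply Markov's inequality to those exceeding $\exp\sqrt{\log m}$, and bound the rest trivially. Their reciprocals sum to $o(\log m)$. For all other $n$,
$$\log\frac{\operatorname{Risk}^\circ(\hat u_n;\mathcal U)}{R^\circ(n)}\le C+2\sum_j(1-\vartheta)\vartheta^{j-1}\{F(n)-F(k_j)\}.$$
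By (7.5), the nonnegative right side has bounded logarithmic averages. Markov's inequality proves (c). ∎

### 7.3 Proof of Theorem 3

The construction is suggested by mean estimation with unknown unequal variances [2]. Center all estimators and project them onto the unit ball of $L_2$. This does not increase the loss, and it makes the loss at most 4. The class is approximable of order 2 and satisfies Assumption 1, as shown in Section 7.4.

Fix $\omega>0$, an integer $m\ge2$, and a stationary Gaussian sequence $\zeta$ whose covariance matrices have bounded rank. We shall add to $\zeta$ a periodic component of variance at most $\omega^2$ that makes the risk ratio $\gtrsim(m/\log m)^{4/5}$ at an arbitrarily large $n$. Constants in $\lesssim$ are absolute here, whereas $O(\cdot)$ and $o(\cdot)$ may depend on $\omega,m,\zeta$.

*Unknown covariance.* Let $n$ be odd. Let $\varsigma_j$ be i.i.d. with $\Pr(\varsigma_j=4^{-i})\propto4^{-i}$ for $0\le i\le m$. Let $C$ be the circulant matrix with eigenvalue $\omega^2$ at frequency zero and $\omega^2\varsigma_j$ at frequencies $\pm2\pi j/n$. Given the $\varsigma_j$, add to $\zeta$ the periodic extension of an independent $N(0,C)$ vector.

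After averaging over the $\varsigma_j$, the real Fourier coefficients of this vector at nonzero frequencies form independent pairs. Each pair, divided by $\omega$, has density
$$\varphi(x)=c_m\sum_{i=0}^me^{-4^i|x|^2/2},\qquad x\in\mathbb R^2,\quad c_m\asymp1.$$
For $2^{-m}\le|x|\le1$, we have $\varphi(x)\gtrsim\log(e/|x|)$ and $|\nabla\varphi(x)|\lesssim1/|x|$. For smaller $|x|$, we have $\varphi\gtrsim1$ and $|\nabla\varphi|\lesssim4^m|x|$. For $|x|\ge1$, we have $|\nabla\varphi|\lesssim|x|\varphi$. Hence $\int|\nabla\varphi|^2/\varphi\lesssim\log m$.

The averaged law therefore has Fisher information matrix at most $\iota I$, with $\iota\asymp\omega^{-2}\log m$. Reveal $\zeta$, and apply (7.8) below with $M\asymp(\iota n)^{1/5}$. By Jensen's inequality, the Bayes risk is $\gtrsim M/(M^5+\iota n)\gtrsim(\iota n)^{-4/5}$.

Since $E\varsigma_j^{-1}\asymp m$, Hoeffding's inequality gives $\operatorname{tr}C^{-1}\gtrsim mn/\omega^2$ outside an event of probability exponentially small in $n$. For large $n$, some realization of $C$ thus satisfies both
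$$\operatorname{Risk}^\circ(\tilde u_n;\mathcal U)\gtrsim\Big(\frac{\omega^2}{n\log m}\Big)^{4/5},\qquad\operatorname{tr}C^{-1}\gtrsim\frac{mn}{\omega^2}.$$

*Known covariance.* Let $Q$ project onto the null space of the covariance of $(\zeta_1,\dots,\zeta_n)$, and put $\Gamma=QC^{-1}Q$. Since $I-Q$ has bounded rank and $\|C^{-1}\|_{\rm op}=O(1)$, both $\operatorname{tr}\Gamma$ and $E|\Gamma\varepsilon|^2$ equal $\operatorname{tr}C^{-1}+O(1)$.

Take $M\asymp(\operatorname{tr}C^{-1})^{1/5}$, and let $\mathbf X$ have rows $\phi^M(X_i)^\top$. Estimate the coefficients by $(\mathbf X^\top\Gamma\mathbf X)^{-1}\mathbf X^\top\Gamma Y$, or by zero if the inverse does not exist. For independent centered variables $\xi_i$ bounded by $b$, the Hanson–Wright inequality [12] states
$$\Pr(|\xi^\top\Gamma\xi-E\xi^\top\Gamma\xi|>t)\le2\exp\Big\{-c\min\Big(\frac{t^2}{b^4|\Gamma|^2},\frac t{b^2\|\Gamma\|_{\rm op}}\Big)\Big\}.$$
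Apply it entrywise, by polarization, with $b^2\asymp M$ and $t=\operatorname{tr}\Gamma/(2M)$. Since $n/M^4$ grows like $n^{1/5}$, we get $\mathbf X^\top\Gamma\mathbf X\succeq\frac12(\operatorname{tr}\Gamma)I$ with probability $1-o(1/n)$.

We have $E|\mathbf X^\top\Gamma\varepsilon|^2\le ME|\Gamma\varepsilon|^2$. The approximation residual $g$ is centered and orthogonal to $\phi^M$, so
$$E|\mathbf X^\top\Gamma(g(X_i))_i|^2\lesssim M|\Gamma|^2\|g\|^2=o(n).$$
Consequently
$$R(\mathcal U;\Omega;n)\lesssim M^{-4}+M/\operatorname{tr}C^{-1}\lesssim\{\omega^2/(mn)\}^{4/5},$$
which gives the claimed ratio.

*A single covariance.* Start from $\zeta=0$ and repeat the construction with $m_i\to\infty$ and $n_i\to\infty$, letting $\zeta$ be the sum of the earlier components. After stage $i$, the covariance of the first $n_i$ errors is nonsingular. If the later $\omega_j$ decrease fast enough, the later components change the law of these errors arbitrarily little in total variation. Losses are bounded and both risks are positive, so we can keep each risk at $n_i$ within a factor 2 of its value at stage $i$. We can also ensure $\sum_i\omega_i^2\le1$. The sum of all components is the required sequence. ∎

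### 7.4 Proof of Theorem 4

Choose $C_1$ such that $\mathcal U(\alpha,q)\subset C_1\mathcal U(\alpha',q)$ for $\alpha'\le\alpha\le\bar\alpha$. List the classes $C_1\mathcal U(\alpha',q)$ with $\alpha'\le\bar\alpha$ a positive multiple of $1/\log n$, and give them $p=\min(n^{-\alpha'/q},4L/\sqrt B)$. Append the first $\lfloor n/2\rfloor$ further classes, with $p=4L/\sqrt B$.

*Approximability.* Use sums, over $|S|=q$, of tensor-product piecewise polynomials in $x_S$, of degree $\lceil\bar\alpha\rceil$ and mesh of order $M^{-1/q}$. The approximation error is $\lesssim M^{-\alpha'/q}$. The orthogonal ANOVA components of such a sum $f$ are again piecewise polynomials in at most $q$ variables. Thus $\operatorname{osc}f\lesssim\sqrt M\|f\|_0$, which gives the bound on $|\phi^M|$.

*Condition (2.3).* Only pairs with $p=n^{-\alpha'/q}$ for both classes need checking. Let $a_0$ be the smaller of their two approximation orders. Each nonconstant ANOVA component $g_S$ of $f-\tilde f$ has bounded Hölder norm of some order at least $a_0|S|$, and $L_2(\nu)$ norm at most $\|f-\tilde f\|_0$. Projection onto piecewise polynomials with about $cB$ cells gives
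$$\|g_S\|_\infty\lesssim\sqrt{cB}\,\|f-\tilde f\|_0+(cB)^{-a_0}.$$
Take $c$ small and sum over $S$. Since $B^{-a_0}=o(\sqrt Bn^{-a_0})$ uniformly in $a_0\le\bar\alpha$, condition (2.3) follows.

*Assumption 1.* Take $2M$ disjoint smooth nonnegative bumps of width of order $M^{-1/q}$ in the first $q$ variables. Combine them in pairs to have mean zero and norm one under $P$. The resulting sum $\sum\theta_j\chi_j$ has Hölder norm $\lesssim M^{a+1/2}\max|\theta_j|$.

*Discretization.* Given $a=\alpha/q$, choose a listed order $a'$ for the same $q$, with $0\le a-a'\le1/\log n$. For $k\le n$, put $\delta=\delta_k(a)\ge n^{-a}$. By (2.2),
$$v_k(e\delta)\le e^2\delta^{2+1/a}\le(e\delta)^{2+1/a'}.$$
Hence $\delta_k(a')\le e\delta_k(a)$. Lowering $a$ to $a'$ also shifts the geometric weights in (3.1) toward smaller $\gamma_j$, and it decreases $n^{-1/(2a+2)}$. So (3.1) for $a'$ implies (3.1) for $a$. The proof of Theorem 2 now applies unchanged. ∎

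### 7.5 Lemmas and their proofs

In Lemmas 1 and 2, let $N=7k-1$ and $\rho=ks^2$. Write $H=H(r)$, $G=(HH^\top+\rho I)^{-1}$ and $\tau=\operatorname{tr}G$.

**Lemma 1.** *At every $r\in\mathbb R^N$, we have $\Delta\Phi\ge k\tau$ and $|\nabla\Phi|^2\le k\tau$. For all $i,t$,*
$$|\partial_t^2\Phi|\le2\tau,\quad|\nabla\partial_i\Phi|^2\le\frac{4k\tau}\rho,\quad|\partial_i\partial_t^2\Phi|\le\frac{8\tau}{\sqrt\rho},\quad|\partial_i\tau|\le\frac{2\tau}{\sqrt\rho}.$$

*Proof.* Put $E_t=\partial_tH$, $A=GH$ and $\Pi=H^\top GH$. Then
$$\|E_t\|_{\rm op}\le1,\quad0\preceq\Pi\preceq I,\quad|A|^2\le\tau,\quad\|A\|_{\rm op}^2\le1/\rho,\quad|G|^2\le\tau/\rho.$$
Differentiation gives $\partial_t\Phi=\langle A,E_t\rangle$ and
$$\partial_iG=-GE_iA^\top-AE_i^\top G,\qquad\partial_iA=GE_i(I-\Pi)-AE_i^\top A,$$
$$\partial_i\Pi=(I-\Pi)E_i^\top A+A^\top E_i(I-\Pi),$$
$$\partial_t^2\Phi=\operatorname{tr}\{E_t^\top GE_t(I-\Pi)\}-\operatorname{tr}(E_t^\top AE_t^\top A).$$
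The nuclear norm of $\partial_iG$ is at most $2\tau/\sqrt\rho$. Also $|\partial_iA|\le2\sqrt{\tau/\rho}$ and $\|\partial_i\Pi\|_{\rm op}\le2/\sqrt\rho$. An antidiagonal has at most $k$ entries, so $\sum_t\langle Z,E_t\rangle^2\le k|Z|^2$ for every $k\times6k$ matrix $Z$. These facts give all the assertions except the bound on the Laplacian.

The sum $\sum_t\operatorname{tr}(E_t^\top AE_t^\top A)$ equals the sum of the squared sums along the diagonals of $A$, so it is at most $k\tau$. The matrix $\Gamma=\sum_tE_t^\top GE_t$ is positive semidefinite, and all its diagonal entries equal $\tau$. Thus
$$\Delta\Phi\ge6k\tau-\Theta-k\tau,\qquad\Theta=\operatorname{tr}(\Pi\Gamma).$$
It remains to show $\Theta\le4k\tau$.

For $k\le j\le5k+1$, all indices below are in range, and $\Pi=A^\top H$ gives
$$(\Pi\Gamma)_{jj}=\sum_{i,i'}G_{ii'}\Pi_{j,j+i'-i}=\sum_mA_{mj}\sum_{i,i'}G_{ii'}H_{i',m+j-i}=\sum_mA_{mj}\,\partial_{m+j-1}\Phi.$$
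The sum over these $j$ is at most $|A|\sqrt k\,|\nabla\Phi|\le k\tau$.

Let $Q$ be the coordinate projection onto the remaining indices, of which there are at most $2k$. They contribute
$$\langle\Gamma^{1/2}\Pi,\Gamma^{1/2}Q\rangle\le\{\operatorname{tr}(\Pi^2\Gamma)\operatorname{tr}(Q\Gamma)\}^{1/2}\le\sqrt{2k\tau\Theta}\le\Theta/2+k\tau.$$
Hence $\Theta\le2k\tau+\Theta/2$, as required. ∎

**Lemma 2.** *Fix $e\in\mathbb R^N$ and put $\hat C=H(e)H(e)^\top/(6k)$. Let $(g_t,\phi_t)$ be i.i.d. and centered, with $\phi_t$ vector-valued. Suppose*
$$Eg_t^2\le s^2,\quad|g_t|\le\sqrt\rho,\quad E|\phi_t|^2=\mu^2,\quad|\phi_t|\le F.$$
*Put $r=e+g$ and $\theta=Eg_t\phi_t$. Then, with an absolute constant,*
$$E\Big|\frac{\sum_t\partial_t\Phi(r)\phi_t}{\Delta\Phi(r)}-\theta\Big|^2\lesssim\mu^2h(\hat C+s^2I)+\frac{F^2s^2}k.$$

*Proof.* Put $z_t=\partial_t\Phi/\Delta\Phi$, $b_t=\partial_t^2\Phi/\Delta\Phi$ and $V=1/(k\tau)$. Then $\sum_tb_t=1$. Lemma 1 gives $|\partial_i\log\Delta\Phi|\lesssim\rho^{-1/2}$, and therefore
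$$|z|^2\le V,\quad|\partial_iz|^2\lesssim\frac V\rho,\quad|b_t|\le\frac2k,\quad|\partial_ib_t|\lesssim\frac1{k\sqrt\rho},\quad|\partial_tz_t-b_t|\lesssim\frac{|z_t|}{\sqrt\rho}.\tag{7.6}$$
Since $V=h(HH^\top/k+s^2I)$, concavity gives
$$s^2/k\le\bar V:=EV\le7h(\hat C+s^2I).$$
Moving one coordinate of $r$ by at most $\sqrt\rho$ changes $V$ by a factor at most $\exp(2)$. Setting $g_i$ to zero and using independence therefore shows $E(Vg_i^2)\lesssim s^2\bar V$.

Let $\mathsf E_t$ integrate out $(g_t,\phi_t)$, and put $\mathsf D_t=I-\mathsf E_t$. These are commuting orthogonal projections. If $\mathsf E_tU_t=0$ for every $t$, then $E\langle U_t,U_i\rangle=E\langle\mathsf D_iU_t,\mathsf D_tU_i\rangle$. Hence
$$E\Big|\sum_tU_t\Big|^2\le\sum_tE|U_t|^2+\sum_{i\ne t}E|\mathsf D_iU_t|^2.\tag{7.7}$$

Let $z_t^0,b_t^0$ be the values of $z_t,b_t$ with $g_t$ set to zero, and put $\Xi_t=z_t-\mathsf E_tz_t-b_t^0g_t$. Then
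$$\sum_tz_t\phi_t-\theta=\sum_t(\mathsf E_tz_t)\phi_t+\sum_tb_t^0(g_t\phi_t-\theta)+\theta\sum_t(b_t^0-b_t)+\sum_t\Xi_t\phi_t.$$

*First term.* Comparing $z$ with its value at $g_i=0$ gives $E|\mathsf D_iz|^2\lesssim E(Vg_i^2)/\rho\lesssim\bar V/k$. By (7.7) and Jensen's inequality, the second moment of this term is $\lesssim\mu^2\bar V$.

*Second and third terms.* By (7.6),
$$\sum_t(b_t^0)^2\lesssim1/k,\qquad\sum_{i\ne t}E(\mathsf D_ib_t^0)^2\lesssim N^2s^2/(k^2\rho)\lesssim1/k.$$
So (7.7) bounds the second moment of the second term by $CF^2s^2/k$. The third term has the same bound, because $|\theta|\le sF$ and $|b_t^0-b_t|\lesssim|g_t|/(k\sqrt\rho)$.

*Fourth term.* We have $|\partial_tz_t|\lesssim1/k+|z_t|/\sqrt\rho$. For every value $|g_t|\le\sqrt\rho$, Gronwall's inequality gives
$$|z_t|\lesssim|z_t^0|+|g_t|/k,\qquad|z_t^0|\lesssim|z_t|+|g_t|/k.$$
Integrating the last two bounds in (7.6) along coordinate $t$ now gives
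$$|z_t-z_t^0-b_t^0g_t|\lesssim(|z_t^0||g_t|+g_t^2/k)/\sqrt\rho.$$
Put $\tilde g_t=|g_t|+s$. Subtracting the $\mathsf E_t$-expectation yields
$$|\Xi_t|\lesssim(|z_t^0|\tilde g_t+\tilde g_t^2/k)/\sqrt\rho.$$
Let $Z=\sum_t\tilde g_t^2/\rho$. Its summands are independent and at most 4, and $EZ\lesssim1$, so $EZ^2\lesssim1$. Also $E(VZ)\lesssim\bar V$ and $\sum_t(z_t^0)^2\lesssim V+Zs^2/k$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_t\Xi_t\phi_t\Big|^2\lesssim Z\sum_t(z_t^0)^2|\phi_t|^2+F^2Z^2s^2/k.$$
The vector $\phi_t$ is independent of $z_t^0$ and of the summands of $Z$ with index other than $t$, jointly. So the first term on the right has expectation at most
$$\mu^2E\Big[(4+Z)\sum_t(z_t^0)^2\Big]\lesssim\mu^2\bar V.$$
The second has expectation $\lesssim F^2s^2/k$. ∎

**Lemma 3.** *Under Assumption 1, $R^\circ(\mathcal U;\Omega;n)\gtrsim\delta_n^2$ for every stationary $\Omega$. The constant depends only on $a,c_1,\bar\sigma$.*

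*Proof.* Put $b=c_1M^{-a-1/2}$ and $t=b/\pi$. Give the $\theta_j$ independent priors with density $b^{-1}\cos^2(\pi\theta/(2b))$ on $[-b,b]$, whose Fisher information is $t^{-2}$. Let $\mathbf X=(\chi_j(X_i))$. For noise with location Fisher information matrix $\mathcal I$, the multivariate van Trees inequality (see [5]), applied given the design, states
$$E|\hat\theta-\theta|^2\ge E\operatorname{tr}(t^{-2}I+\mathbf X^\top\mathcal I\mathbf X)^{-1}.\tag{7.8}$$
By Bessel's inequality, this also bounds the shape risk from below.

Suppose first that $\Omega_n$ is nonsingular, so that $\mathcal I=\Omega_n^{-1}$. Put $K=t^2\mathbf X\mathbf X^\top$ and $s^2=t^2M$; then $EK=s^2I$. By the Woodbury identity, the right side of (7.8) equals $t^2[M-E\operatorname{tr}\{K(\Omega_n+K)^{-1}\}]$. The trace is concave in $K$, so this is at least
$$s^2\Big(1-\frac{s^2}{Mv_n(s)}\Big).$$
Take $M=\lceil2\delta_n^{-1/a}\rceil$. Then $s\le\delta_n$, $s\gtrsim\delta_n$, and $s^2/v_n(s)\le\delta_n^{-1/a}\le M/2$. The Bayes risk is therefore at least $s^2/2$.

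If $\Omega_n$ is singular, the same prior and the same bound work for $\Omega_n+\eta I$ with any $\eta>0$. The Bayes rule at $\eta=0$ can be approximated in $L_2$ by bounded continuous functions of $(\mathbf X,Y)$. The Bayes risk of each such function is continuous at $\eta=0$, so the bound passes to the limit. ∎

## References

1. Birgé L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann Inst H Poincaré Probab Statist, 2006, 42: 273–325
2. Compton S, Valiant G. Near-optimal mean estimation with unknown, heteroskedastic variances. In: Proceedings of STOC, 2024
3. Efromovich S. How to overcome the curse of long-memory errors. IEEE Trans Inform Theory, 1999, 45: 1735–1741
4. Fazel M, Hindi H, Boyd S. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In: Proceedings of the American Control Conference, 2003
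5. Gill R D, Levit B Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995, 1: 59–79
6. Han Q, Wellner J A. Convergence rates of least squares regression estimators with heavy-tailed errors. Ann Statist, 2019, 47: 2286–2319
7. Kulik R, Lorek P. Some results on random design regression with long memory errors and predictors. arXiv:1102.4372
8. Kulik R, Raimondo M. Wavelet regression in random design with heteroscedastic dependent errors. arXiv:0909.0384
9. Lugosi G, Mendelson S. Risk minimization by median-of-means tournaments. J Eur Math Soc, 2020, 22: 925–965
10. Matsuda T, Komaki F. Singular value shrinkage priors for Bayesian prediction. arXiv:1408.2951
11. Ostrovskii D M. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383
12. Rudelson M, Vershynin R. Hanson–Wright inequality and sub-gaussian concentration. Electron Commun Probab, 2013, 18: no. 82
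13. Su L, Ullah A. More efficient estimation in nonparametric regression with nonparametric autocorrelated errors. Econometric Theory, 2006, 22: 98–126
14. Xiao Z, Linton O B, Carroll R J, Mammen E. More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. J Amer Statist Assoc, 2003, 98: 980–992
15. Yang G, Yang Y. Minimax-rate adaptive nonparametric regression with unknown correlations of errors. Sci China Math, doi:10.1007/s11425-018-9394-x
16. Yang Y. Nonparametric regression with dependent errors. Bernoulli, 2001, 7: 633–655
17. Yang Y, Barron A R. Information-theoretic determination of minimax rates of convergence. Ann Statist, 1999, 27: 1564–1599
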